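\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[body={16cm,24cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypo}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\prob}{\mathcal P}
\newcommand{\F}{\mathrm F}
\newcommand{\V}{\mathrm V}
\newcommand{\A}{\mathcal A}
\newcommand{\BB}{\mathscr B}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\bn}{\bar\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
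\DeclareMathOperator{\dist}{dist}

\title[Reachability for multiagent control systems via a spectral test]{Local reachability for multiagent control systems on compact manifolds via a spectral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a crowd of interacting agents on a compact manifold. The controls are bounded and may act only in some directions or in some region. The target is a stationary measure with smooth positive density, at which the interaction has a smooth derivative. Under a geometric condition of H\"ormander type, local reachability is decided by a finite set of eigenvalues of an explicit operator. If this set is empty, any two probability measures near the target, atomic ones included, can be joined exactly, and the Wasserstein distance to the target stays bounded by a multiple of that of the endpoints. Otherwise this is impossible, and the eigenvalues determine the supremum of the attainable exponential rates. The interaction is not assumed to be small. For bracket generating control fields we also obtain every exponential rate, locally, under merely Lipschitz interactions.
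\end{abstract}

\maketitle

\section{Introduction}

A large population of indistinguishable agents is described by a curve of probability measures $t\mapsto\mu_t$. We let the agents move on a compact manifold $M$, such as a periodic box or a space of positions and headings. The dynamics has two levels.

{\em - Microscopic level}. An agent chooses a bounded control $u$ and moves according to
\[
\dot x=f(x,\mu_t)+\sum_{i=1}^m u_iX_i(x)\in\F(x,\mu_t).
\]
The fields $X_i$ need not span the tangent space and may vanish on large sets. In general, therefore, the agent cannot cancel the interaction contained in $f$.

{\em - Macroscopic level}. The crowd solves the continuity equation driven by a Borel velocity field $v_t(x)\in\F(x,\mu_t)$.

\medskip

Our goal is to decide whether the crowd can be driven to a given measure $\bn$, and how fast. Cavagnari and Quincampoix \cite{CQ} studied this question in $\R^d$ and gave a sufficient condition: the existence of a Lyapunov function with a prescribed rate, which must satisfy a Hamilton--Jacobi inequality on the whole Wasserstein space. Lyapunov functions are also the starting point of \cite{AV,Vol}. In finite dimension one has, besides this method, the Kalman--Hautus test, which reads local controllability and the best rate from the data at the target. We prove a test of that kind for crowds.

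Exact controllability is known in several cases without interaction: for localized controls \cite{DMR}, and for driftless agents and positive densities \cite{KL,CV,El}. With interaction and localized Lipschitz controls, Pogodaev and Rossi \cite{PR} reduce an initial error $\eps$ to $\eps^{1+\kappa}$ for a restricted class of perturbations. They also explain why the method of \cite{DMR} does not apply: acting on part of the crowd disturbs the agents that have already left the control region. Local controllability of finitely many observables is studied in \cite{GPS}. For equations with diffusion, stabilization by linearization is obtained in \cite{KMP}. We know of no earlier necessary and sufficient condition for exact controllability of an underactuated nonlocal continuity equation.

The main result is Theorem \ref{thm:main}. Suppose that $\bn$ has a smooth positive density and is preserved by $X_0=f(\cdot,\bn)$, and that the derivative of $f$ at $\bn$ is given by a smooth kernel $k$. Suppose also that each orbit of $X_0$ meets, within time $T$, the region where H\"ormander's parabolic bracket condition holds. Let $\Sigma$ be the set of $\lambda\in\mathbb C$ for which
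\begin{equation}\label{eq:test}
X_0\phi(y)+\int_M d\phi_x\big(k(x,y)\big)\dd\bn(x)=\lambda\phi(y),\qquad X_1\phi=\dots=X_m\phi=0
\end{equation}
has a nonzero smooth solution with zero mean. Then $\Sigma$ is finite, and the following hold.
\begin{itemize}
\item $\Sigma$ is empty if and only if any two measures near $\bn$ can be joined exactly in time $T$, with a linear bound on the distance of the trajectory from $\bn$.
\item $\bn$ is locally reachable at every positive exponential rate below $\alpha_*=\inf_{\lambda\in\Sigma}(-\mathrm{Re}\,\lambda)$, and at none above it.
\end{itemize}
The geometric condition is itself necessary for localized controls, and for small-time controllability in $W_1$ with analytic fields (Proposition \ref{prop:nec}). Corollary \ref{cor:lyap} identifies $\alpha_*$ as the threshold for the rates of Lyapunov functions comparable to the distance. Theorem \ref{thm:lip} treats interactions that are only Lipschitz, as in \cite{CQ}, when the bracket condition holds everywhere and the control fields have no nonconstant first integral in $H^1$.

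A single agent need not be locally controllable along the orbits of $X_0$. The idea of the proof is to replace these orbits by a controlled motion along which every agent has a controllable linearization, while the crowd stays exactly at $\bn$. This is an instance of Coron's return method \cite{CorBook}. We build the motion from auxiliary variables in the style of the Nos\'e--Hoover thermostat \cite{Hoo} and from the universal nonsingular controls of Sontag and Coron \cite{Son,Cor}. The interaction then becomes a compact perturbation, which we treat by the compactness--uniqueness argument of \cite{BLR}. For the relation of that argument to the Hautus test in linear equations, including nonlocal transport, see \cite{DO,Ol}.

\medskip

Section \ref{sec:prel} fixes the setting. Section \ref{sec:lin} studies the linearized equation. Section \ref{sec:reach} proves the main results, and Section \ref{sec:appl} applies them to three classes of systems. Technical proofs are collected in Appendices \ref{appA} and \ref{appB}.

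\section{Preliminaries and settings}\label{sec:prel}

\subsection{The Wasserstein metric}
Throughout, $M\subset\R^d$ is a smooth, compact, connected submanifold without boundary, of dimension $n\ge1$. We write $\prob(M)$ for its Borel probability measures and $W_p$, $1\le p<\infty$, for the Wasserstein distances built on the Euclidean norm \cite{ags}. Each of them metrizes narrow convergence and makes $\prob(M)$ compact.

The target $\bn\in\prob(M)$ always has a smooth positive density. Divergences are taken with respect to it, so that $\int X\phi\dd\bn=-\int\phi\dv X\dd\bn$. The flow of a vector field $X$ is denoted by $e^{tX}$.

The next lemma is related to the $L^\infty$ estimate of \cite{BJR}. It is proved in Appendix \ref{appA}.

\begin{lemma}\label{lem:short}
For every $p\in[1,\infty)$ and $\eps>0$ there are $\delta,C>0$ such that every $\mu$ with $W_p(\mu,\bn)\le\delta$ has a coupling $\pi$ with $\bn$ satisfying
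\[
|x-y|\le\eps\quad\pi\text{-a.e.},\qquad \|x-y\|_{L^p(\pi)}\le C\,W_p(\mu,\bn).
\]
\end{lemma}

\subsection{Trajectories of the control system}
Our first assumption is the one of \cite{CQ,JMQ}, stated on $M$.

\begin{hypo}\label{h1}
The sets $\F(x,\mu)\subset T_xM$ are nonempty, compact and convex. The map $\F$ is Lipschitz from $M\times(\prob(M),W_2)$ to the compact subsets of $\R^d$ with the Hausdorff distance.
\end{hypo}

\begin{definition}[Admissible trajectories]
An absolutely continuous curve $(\mu_t)$ in $\prob(M)$ is \emph{admissible} if there is a Borel field $v$, with $v_t(x)\in\F(x,\mu_t)$ for a.e.\ $t$ and $\mu_t$-a.e.\ $x$, such that
$\frac{d}{dt}\int\phi\dd\mu_t=\int d\phi(v_t)\dd\mu_t$ a.e., for all $\phi\in C^1(M)$.
\end{definition}

A curve is admissible exactly when $\mu_t$ is the law at time $t$ of a random solution of $\dot x\in\F(x,\mu_t)$. One implication is the superposition principle \cite[Theorem 8.2.1]{ags}. For the other, take the conditional expectation of $\dot x(t)$ given $x(t)$ and use convexity. These random solutions are equi-Lipschitz, and a convex-valued inclusion passes to uniform limits. Hence the admissible trajectories on a bounded interval form a compact set (cf.\ \cite{JMQ}). We also need a Filippov-type estimate, proved in Appendix \ref{appA}.

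\begin{lemma}\label{lem:fil}
Assume Hypothesis \ref{h1}. There is $C>0$ with the following properties.
\begin{enumerate}
\item If $\tilde\mu$ is admissible, then from any $\mu_0$ there starts an admissible $\mu$ with $W_2(\mu_t,\tilde\mu_t)\le e^{Ct}W_2(\mu_0,\tilde\mu_0)$.
\item If $\tilde\mu$ is admissible for the frozen map $\F(\cdot,\bn)$, then from $\tilde\mu_0$ there starts a curve $\mu$, admissible for $\F$, with $W_2(\mu_t,\tilde\mu_t)\le Ce^{Ct}\int_0^tW_2(\tilde\mu_s,\bn)\dd s$.
\end{enumerate}
\end{lemma}

The spectral test requires the following structure.

\begin{hypo}\label{h2}
There are smooth vector fields $X_1,\dots,X_m$ on $M$, numbers $0<a_0\le a_1$, and a Lipschitz map $\mu\mapsto f(\cdot,\mu)$ from $(\prob(M),W_1)$ to the $C^1$ vector fields on $M$, such that:
\begin{enumerate}
\item for all $(x,\mu)$,
\[
\Big\{\sum_iu_iX_i(x):|u|_\infty\le a_0\Big\}\subset\F(x,\mu)-f(x,\mu)\subset\Big\{\sum_iu_iX_i(x):|u|_\infty\le a_1\Big\};
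\]
\item $X_0:=f(\cdot,\bn)$ is smooth and $\dv X_0=0$;
\item there is a smooth kernel $k(x,y)\in T_xM$, with $\int k(x,y)\dd\bn(y)=0$, such that
\[
f(\cdot,\mu)=X_0+\int_Mk(\cdot,y)\dd\mu(y)+o\big(W_1(\mu,\bn)\big)\quad\text{in }C^1.
\]
\end{enumerate}
\end{hypo}

Every smooth pairwise interaction $f(x,\mu)=\int k_0(x,y)\dd\mu(y)$ has the required regularity.

Let $\mathfrak L$ be the smallest linear space of vector fields that contains $X_1,\dots,X_m$ and is stable under $[X_j,\cdot\,]$ for $j=0,\dots,m$. Let $\omega$ be the open set of points $x$ at which $\mathfrak L$ spans $T_xM$. Our geometric condition is
\begin{equation}\tag{$\mathrm G_T$}\label{G}
\text{for every $x\in M$ there is $t\in[0,T]$ such that $e^{tX_0}x\in\omega$.}
\end{equation}
If $\omega=M$, it holds for every $T>0$.

\section{The linearized equation}\label{sec:lin}

In this section we fix $T>0$ and assume Hypothesis \ref{h2} and \eqref{G}.

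\subsection{A measure preserving lift}
Let $\TT=\R/2\pi\mathbb Z$. We regard $Z=M\times\TT^m$, with points $z=(x,\theta)$, as a submanifold of $\R^d\times\R^{2m}$. Let $\nu$ be the product of $\bn$ and the uniform probability on $\TT^m$. Functions and vector fields on $M$ are also regarded as objects on $Z$. For $0<a\le a_0$ set
\[
Y_0=X_0+a\sum_{i=1}^m\big(\cos\theta_i\,X_i-\sin\theta_i\,(\dv X_i)\,\partial_{\theta_i}\big),\qquad Y_i=\partial_{\theta_i}\quad(1\le i\le m).
\]
All these fields preserve $\nu$, because the two terms in the sum have opposite divergences. Along $Y_0+\sum_{i\ge1}c_i(t)Y_i$ the point $x$ moves with the controls $u_i=a\cos\theta_i$. These are allowed however large $c$ is.

\begin{lemma}\label{lem:univ}
For $a$ small enough there is a piecewise constant $c:[0,T]\to\R^m$ with the following property. If $\Phi_t$ is the flow of $Y_0+\sum_{i\ge1}c_i(t)Y_i$, then for every $z\in Z$ the vectors
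\[
B_i(t,z):=d\Phi_t(z)^{-1}Y_i(\Phi_tz),\qquad t\in[0,T],\quad 1\le i\le m,
\]
span $T_zZ$.
\end{lemma}

The proof is in Appendix \ref{appB} and involves only the fields $X_j$. We fix such $a$ and $c$. The Gramian
\[
G_t(z)=\int_0^t\sum_iB_i(s,z)\otimes B_i(s,z)\dd s
\]
is then invertible at $t=T$ for every $z$.

Let $\BB$ be the Banach space of continuous maps from $[0,T]$ to the $C^1$ vector fields on $M$. An element $b\in\BB$ will stand for $f(\cdot,\mu_t)-X_0$. For $u\in C([0,T];\R^m)$ consider
\begin{equation}\label{eq:agent}
\dot\gamma=Y_0(\gamma)+b_t(\gamma)+\sum_i\big(c_i(t)+u_i(t)\big)Y_i(\gamma).
\end{equation}
The solution from $z$ has first variation $d\Phi_t(z)R_t$ at $(b,u)=(0,0)$, where
\begin{equation}\label{eq:R}
R_t=R_t(z;b,u):=\int_0^t\Big(d\Phi_s(z)^{-1}b_s(\Phi_sz)+\sum_iu_i(s)B_i(s,z)\Big)\dd s.
\end{equation}

\begin{lemma}[Steering one agent]\label{lem:one}
There is $\eps_0>0$ such that, whenever $|z_0-z|$, $|z_1-\Phi_Tz|$, $\|b\|$ and $\|u\|$ are at most $\eps_0$, one can choose a curve $\gamma=\gamma(z,z_0,z_1,b,u)$ with the following properties.
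\begin{enumerate}
\item It joins $z_0$ to $z_1$ in time $T$ and solves \eqref{eq:agent} with $u$ replaced by some continuous control.
\item It depends continuously on its arguments and is Lipschitz in $(z_0,z_1,b,u)$, uniformly in $z$. Moreover $\gamma_t(z,z,\Phi_Tz,0,0)=\Phi_tz$.
\item Let $z_0=z$ and $z_1=\Phi_Tz+d\Phi_T(z)\eta+O(r^2)$, with $\eta\in T_zZ$ and $|\eta|+\|b\|+\|u\|=O(r)$. Then, uniformly in $(t,z)$,
\[
\gamma_t=\Phi_tz+d\Phi_t(z)\big[R_t+G_tG_T^{-1}(\eta-R_T)\big]+o(r)\qquad\text{as }r\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The solution of \eqref{eq:agent} is a $C^1$ function of the initial point $z_0$ and of $(b,u)$. Add to $u_i$ the correction $\langle w,B_i(t,z)\rangle$, with $w\in T_zZ$. At $(z_0,b,u,w)=(z,0,0,0)$ the derivative of the endpoint with respect to $w$ is $d\Phi_T(z)G_T(z)$, which is invertible. By the implicit function theorem there is a unique small $w$ for which the endpoint is $z_1$, and it is a $C^1$ function of the data. By uniqueness these local solutions agree, and by compactness of $Z$ the estimates are uniform. In the situation of (3), differentiating the endpoint equation gives $R_T+G_Tw=\eta+o(r)$. The first variation at time $t$ is $d\Phi_t(R_t+G_tw)$, and the formula follows.
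\end{proof}

\subsection{Uncontrollable modes}
For a function $\phi$ on $Z$ define
\[
K^*\phi(y)=\int_Zd\phi_{(x,\theta)}\big(k(x,y)\big)\dd\nu(x,\theta),\qquad y\in M.
\]
The function $K^*\phi$ has zero mean. An integration by parts shows that $K^*$ is bounded from $L^2(Z)$ to $C^j$ for every $j$. Hence $\hat\A=Y_0+K^*$ generates a group on $L^2(Z)$ and on every Sobolev space $H^j(Z)$, and this group preserves the mean. On functions on $M$ we set $\A=X_0+K^*$.

\begin{definition}
We denote by $\Sigma$ the set of $\lambda\in\mathbb C$ for which there is a nonzero $\phi\in C^\infty(M;\mathbb C)$ with $\int\phi\dd\bn=0$, $\A\phi=\lambda\phi$ and $X_1\phi=\dots=X_m\phi=0$, as in \eqref{eq:test}. We set
\[
\alpha_*=\inf\{-\mathrm{Re}\,\lambda:\lambda\in\Sigma\},\qquad\inf\emptyset=+\infty.
\]
\end{definition}

The adjoint of the linearized dynamics is
$\partial_t\phi_t+\hat\A\phi_t+\sum_ic_i(t)Y_i\phi_t=0$, $\phi_T=\phi$. In integral form it reads
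\begin{equation}\label{eq:adj}
\phi_t\circ\Phi_t=\phi\circ\Phi_T+\int_t^T(K^*\phi_s)\circ\Phi_s\dd s.
\end{equation}
For $\phi\in H^1(Z)$ this Volterra equation has a unique solution in $C([0,T];H^1(Z))$. Consider the real vector space
\[
\NN=\Big\{\phi\in H^1(Z):\ \int\phi\dd\nu=0,\quad Y_ie^{t\hat\A}\phi=0\ \text{ for }1\le i\le m,\ t\in[0,T]\Big\}.
\]

\begin{lemma}\label{lem:N}
The space $\NN$ is finite dimensional and invariant under $\A$. Its elements are smooth functions on $M$ annihilated by $X_1,\dots,X_m$. The set $\Sigma$ is the complex spectrum of $\A|_\NN$.
\end{lemma}

\begin{proof}
Let $\phi\in\NN$ and $\phi_t=e^{(T-t)\hat\A}\phi$. Since $Y_i\phi_t=0$ for $i\ge1$, this curve solves \eqref{eq:adj}. Differentiate \eqref{eq:adj} along $B_i(t,\cdot)$. The left side gives $(Y_i\phi_t)\circ\Phi_t=0$, and the integral is smooth. Thus the derivative of $\phi\circ\Phi_T$ along each $B_i(t,\cdot)$ is smooth. By Lemma \ref{lem:univ}, near any point finitely many of these fields form a frame. So $\phi$ is smooth.

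The space $\NN$ is closed in $H^1$ and contained in $C^2$. By the closed graph and Arzel\`a--Ascoli theorems its unit ball is compact, so it is finite dimensional. Differentiating its defining relation in $t$ shows that $\hat\A\NN\subset\NN$.

An element $\phi\in\NN$ does not depend on $\theta$, and
$0=Y_i\hat\A\phi=-a\sin\theta_i\,X_i\phi$. Hence $X_i\phi=0$ for $i\ge1$, and $\hat\A\phi=\A\phi$. So every eigenvalue of $\A|_\NN$ lies in $\Sigma$. Conversely, if $\phi$ is as in the definition of $\Sigma$, then $e^{t\hat\A}\phi=e^{\lambda t}\phi$. Its real and imaginary parts therefore belong to $\NN$.
\end{proof}

We now let the variation of the control depend on the agent. For $v\in C^\infty([0,T]\times Z;\R^m)$, write $R_t(b,v)$ for the vector field $z\mapsto R_t(z;b,v(\cdot,z))$. For a square integrable vector field $\eta$ on $Z$, set
\[
K_t\eta(x)=\int_Zd_z\big[k(x,\Phi_tz)\big]\,\eta(z)\dd\nu(z),
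\]
where $k(x,(y,\theta))$ means $k(x,y)$. This is the first variation of the interaction when the agents are displaced by $d\Phi_t\,\eta$. By Fubini's theorem,
\begin{equation}\label{eq:dual}
\int_Zd\phi(K_t\eta)\dd\nu=\int_Zd\big((K^*\phi)\circ\Phi_t\big)(\eta)\dd\nu.
\end{equation}
We write $\Phi_T^*\zeta=d\Phi_T^{-1}(\zeta\circ\Phi_T)$. In the next lemma the field $\zeta$ represents a final relabeling of the agents, which does not change their distribution.

\begin{lemma}\label{lem:approx}
For every $h\in\BB$ and $\eps>0$ there are $b\in\BB$, a smooth $v$, a smooth vector field $\zeta$ on $Z$ preserving $\nu$, and $\psi\in\NN$, such that
\[
b_t=h_t+K_tR_t(b,v)\quad\text{on }[0,T],\qquad\big\|R_T(b,v)-\Phi_T^*(\zeta+\nabla\psi)\big\|_{L^2}\le\eps.
\]
\end{lemma}

\begin{proof}
The first relation is a Volterra equation, whose unique solution $b$ is linear in $(h,v)$. It is therefore enough to show that, for $h=0$, the fields $R_T(b,v)-\Phi_T^*(\zeta+\nabla\psi)$ are dense in $L^2$.

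Take a square integrable one-form that annihilates them, and write it as $\Phi_T^*\xi$. Since $\Phi_T$ preserves $\nu$, the form $\xi$ annihilates all smooth fields of zero $\nu$-divergence. By the Helmholtz decomposition, $\xi=d\phi$ for some $\phi\in H^1(Z)$ with zero mean. Let $\phi_t$ solve \eqref{eq:adj}. From \eqref{eq:R} and \eqref{eq:adj},
\[
\frac{d}{dt}\int d(\phi_t\circ\Phi_t)(R_t)\dd\nu
=-\int d\big((K^*\phi_t)\circ\Phi_t\big)(R_t)\dd\nu+\int d\phi_t(b_t)\dd\nu+\sum_i\int v_i\,(Y_i\phi_t)\circ\Phi_t\dd\nu.
\]
The first two terms on the right cancel by \eqref{eq:dual}, since $b_t=K_tR_t$. The quantity being differentiated vanishes at $t=0$ and at $t=T$. As $v$ is arbitrary, $Y_i\phi_t=0$ for all $t$ and all $i\ge1$. Hence $\phi_t=e^{(T-t)\hat\A}\phi$, and $\phi\in\NN$. The choice $\psi=\phi$ now gives $\int|\nabla\phi|^2\dd\nu=0$, so $\xi=0$.
\end{proof}

\section{Reachability through the spectral test}\label{sec:reach}

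\subsection{Exact and exponential reachability}

\begin{definition}\label{def:reach}
Let $1\le p<\infty$.
\begin{enumerate}
\item The system is \emph{locally exactly controllable in time $T$} in $W_p$ if there are $\delta,C>0$ with the following property. Whenever $\rho:=W_p(\mu^0,\bn)+W_p(\mu^1,\bn)\le\delta$, some admissible trajectory satisfies
\begin{equation}\label{eq:exc}
\mu_0=\mu^0,\qquad\mu_T=\mu^1,\qquad\sup_{t\in[0,T]}W_p(\mu_t,\bn)\le C\rho.
\end{equation}
If this is required only for $\mu^1=\bn$, we call $\bn$ \emph{locally exactly reachable in time $T$}.
\item $\bn$ is \emph{locally reachable with rate $\alpha>0$} in $W_p$ if there are $\delta,C>0$ such that, whenever $W_p(\mu_0,\bn)\le\delta$, some admissible trajectory from $\mu_0$ satisfies $W_p(\mu_t,\bn)\le Ce^{-\alpha t}W_p(\mu_0,\bn)$ for all $t\ge0$.
\item $\bn$ is \emph{asymptotically reachable} if from every $\mu_0\in\prob(M)$ some admissible trajectory converges to $\bn$.
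\end{enumerate}
\end{definition}

The linear bounds in (1) and (2) are part of the definitions, and our necessity statements use them. Item (3) is the notion of \cite{CQ}, whose weak and strong forms coincide on a compact space.

We first control the crowd up to a finite dimensional error. Fix any norm on $\NN$.

\begin{proposition}\label{prop:mod}
Assume Hypotheses \ref{h1}, \ref{h2} and \eqref{G}, and let $1\le p<\infty$. There are $\delta,C>0$ with the following property. If $\rho=W_p(\mu^0,\bn)+W_p(\mu^1,\bn)\le\delta$, then there are $\psi\in\NN$ and an admissible trajectory such that
\[
\mu_0=\mu^0,\qquad\mu_T=(e^{\nabla\psi})_\sharp\mu^1,\qquad|\psi|+\sup_{t\in[0,T]}W_p(\mu_t,\bn)\le C\rho.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the linear problem.} For $b\in\BB$ and $q=(v,\zeta,\psi)$ as in Lemma \ref{lem:approx}, define $\KK(b,q)\in\BB$ by
\[
\KK(b,q)_t=K_t\Big[R_t(b,v)+G_tG_T^{-1}\big(\Phi_T^*(\zeta+\nabla\psi)-R_T(b,v)\big)\Big].
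\]
For $\|b\|\le1$ the curves $\KK(b,0)$ are bounded and equi-Lipschitz with values in $C^2$. So $\KK(\cdot,0)$ is compact, and $I-\KK(\cdot,0)$ is Fredholm.

The range of the linear map $\mathcal T(b,q)=b-\KK(b,q)$ thus contains a closed subspace of finite codimension, and is therefore closed. For the data given by Lemma \ref{lem:approx} we have $\|\mathcal T(b,q)-h\|\le C\eps$, so the range is also dense. Hence $\mathcal T$ is onto. It remains onto when $q$ is restricted to a suitable finite dimensional space $\mathcal Q$. On $\BB\times\mathcal Q$ it is a surjective Fredholm operator, and so has a bounded linear right inverse $\mathcal S$.

\emph{Step 2: a crowd with prescribed endpoints.} Couple $\bn$ with $\mu^0$ and with $\mu^1$ by Lemma \ref{lem:short}, taking $\eps=\eps_0/2$. Choose Borel maps $g^0,g^1:M\times[0,1]\to M$ such that these couplings are the laws of $(x,g^j(x,s))$ under $\bn\otimes ds$. Extend $g^j$ to $Z\times[0,1]$ by leaving $\theta$ unchanged. For small $(b,q)\in\BB\times\mathcal Q$, Lemma \ref{lem:one} defines the random curve
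\[
(z,s)\longmapsto\gamma\Big(z,\ g^0(z,s),\ e^{\nabla\psi}g^1(e^\zeta\Phi_Tz,s),\ b,\ v(\cdot,z)\Big)
\]
on $(Z\times[0,1],\nu\otimes ds)$. Let $\mu_t^{b,q}$ be the law of its $M$-component. Since $e^\zeta\Phi_T$ preserves $\nu$,
\[
\mu_0^{b,q}=\mu^0,\qquad\mu_T^{b,q}=(e^{\nabla\psi})_\sharp\mu^1.
\]
Let $\bar\mu_t^{b,q}$ be obtained in the same way with $g^j(z,s)$ replaced by $z$. Lemmas \ref{lem:one}(2) and \ref{lem:short} give
\begin{equation}\label{eq:two}
W_p(\mu_t^{b,q},\bar\mu_t^{b,q})\le C\rho,\qquad W_p(\bar\mu_t^{b,q},\bn)\le C\|(b,q)\|.
\end{equation}
Set $\Gamma(b,q)_t=f(\cdot,\mu_t^{b,q})-X_0$. Replacing $\mu^{b,q}$ by $\bar\mu^{b,q}$ changes $\Gamma$ by $O(\rho)$. For $\bar\mu^{b,q}$ we use Hypothesis \ref{h2}(3), the identity $\int k(\cdot,\Phi_tz)\dd\nu(z)=0$, and Lemma \ref{lem:one}(3) with $\eta=\Phi_T^*(\zeta+\nabla\psi)(z)$. This yields
\begin{equation}\label{eq:Gamma}
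\|\Gamma(b,q)-\KK(b,q)\|\le C_1\rho+o(\|(b,q)\|),
\end{equation}
where the last term does not depend on $\mu^0,\mu^1$.

The map $\Gamma$ is continuous. By Lemma \ref{lem:one}(2), it suffices to check that $g^1(e^\zeta\Phi_T\,\cdot,\cdot)$ depends continuously on $\zeta$ in $L^1$. This follows by approximating $g^1$ in $L^1$ with continuous vector-valued maps and using the invariance of $\nu$. The range of $\Gamma$ is relatively compact, because $f$ is continuous and the curves $\mu^{b,q}$ are equi-Lipschitz in the compact space $\prob(M)$.

\emph{Step 3: consistency.} Set $\Xi=(\Gamma-\KK)\circ\mathcal S$. By \eqref{eq:Gamma}, $\|\Xi(h)\|\le C_1\rho+\frac12\|h\|$ for small $h$. For small $\rho$, therefore, $\Xi$ is a continuous compact map of the closed ball of radius $2C_1\rho$ in $\BB$ into itself. By Schauder's theorem it has a fixed point $h$. For $(b,q)=\mathcal Sh$ we obtain
\[
b-\KK(b,q)=h=\Gamma(b,q)-\KK(b,q),
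\]
that is, $X_0+b_t=f(\cdot,\mu_t^{b,q})$. The $M$-components of the random curves then solve
\[
\dot x=f(x,\mu_t^{b,q})+a\sum_i\cos\theta_i\,X_i(x)\in\F(x,\mu_t^{b,q}).
\]
So $\mu^{b,q}$ is admissible. The estimate follows from \eqref{eq:two} and $\|(b,q)\|\le C\rho$.
\end{proof}

\begin{theorem}[Spectral test]\label{thm:main}
Assume Hypotheses \ref{h1}, \ref{h2} and \eqref{G}, and let $1\le p<\infty$. Then $\Sigma$ is finite, and the following hold in $W_p$, in the sense of Definition \ref{def:reach}.
\begin{enumerate}
\item These three conditions are equivalent: $\Sigma=\emptyset$; the system is locally exactly controllable in time $T$; $\bn$ is locally exactly reachable in time $T$.
\item Let $\alpha>0$. If $\alpha<\alpha_*$, then $\bn$ is locally reachable with rate $\alpha$. If $\alpha>\alpha_*$, it is not.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:N}, $\Sigma$ is finite, and it is empty exactly when $\NN=\{0\}$. In that case Proposition \ref{prop:mod} gives exact controllability, hence exact reachability. The constant curve $\bn$ is admissible, so every rate is attained. From now on suppose that $\NN\ne\{0\}$.

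Let $\phi\in\NN$. Since $X_i\phi=0$ for $i\ge1$, along every admissible trajectory we have
\[
\frac{d}{dt}\int\phi\dd\mu_t=\int X_0\phi\dd\mu_t+\int d\phi\big(f(\cdot,\mu_t)-X_0\big)\dd\mu_t.
\]
The last integrand has $C^1$ norm $O(W_1(\mu_t,\bn))$. Integrating it against $\bn$ instead of $\mu_t$ thus causes an error $O(W_1^2(\mu_t,\bn))$. By Hypothesis \ref{h2}(3),
\[
\frac{d}{dt}\int\phi\dd\mu_t=\int\A\phi\dd\mu_t+o\big(W_1(\mu_t,\bn)\big).
\]
Let $\mathsf m(\mu)\in\NN^*$ be the functional $\phi\mapsto\int\phi\dd\mu$, and let $\Lambda$ be the transpose of $\A|_\NN$. Then $|\mathsf m(\mu)|\le CW_p(\mu,\bn)$. For each fixed $t$, uniformly over admissible trajectories,
\begin{equation}\label{eq:mom}
\mathsf m(\mu_t)=e^{t\Lambda}\mathsf m(\mu_0)+o\Big(\sup_{s\le t}W_p(\mu_s,\bn)\Big).
\end{equation}
For $\psi\in\NN$ set $\nu_\psi=(e^{\nabla\psi})_\sharp\bn$. Then
\begin{equation}\label{eq:nupsi}
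W_p(\nu_\psi,\bn)\le C|\psi|,\qquad\mathsf m(\nu_\psi)=J\psi+O(|\psi|^2),
\end{equation}
where $(J\psi)(\phi)=\int\langle\nabla\psi,\nabla\phi\rangle\dd\bn$ defines an isomorphism $J:\NN\to\NN^*$. For small $\psi$, the quantities $|\psi|$, $|\mathsf m(\nu_\psi)|$ and $W_p(\nu_\psi,\bn)$ are therefore comparable.

Suppose that $\bn$ is locally exactly reachable in time $T$. Starting from $\nu_{\eps\psi}$ with $\psi\ne0$, we get from \eqref{eq:exc}, \eqref{eq:mom} and \eqref{eq:nupsi} that $0=\eps e^{T\Lambda}J\psi+o(\eps)$. This is impossible, which completes the proof of (1).

Suppose that $\bn$ is locally reachable with rate $\alpha$. Start again from $\nu_{\eps\psi}$, divide \eqref{eq:mom} by $\eps$, and let $\eps\to0$ with $t$ fixed. We get $|e^{t\Lambda}J\psi|\le Ce^{-\alpha t}|\psi|$, with $C$ independent of $t$ and $\psi$. Hence $\alpha\le\alpha_*$.

Finally let $0<\alpha<\alpha_*$, and choose a norm on $\NN^*$ for which $\|e^{T\Lambda}\|<e^{-\alpha T}$. Apply Proposition \ref{prop:mod} repeatedly with $\mu^1=\bn$. The first application leads from $\mu_0$ to some $\nu_{\psi_1}$ with $|\psi_1|\le CW_p(\mu_0,\bn)$. Suppose that $\mu_{jT}=\nu_{\psi_j}$ with $\psi_j$ small, and set $\mathsf m_j=\mathsf m(\nu_{\psi_j})$. The next application leads to $\nu_{\psi_{j+1}}$, with
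\[
|\psi_{j+1}|+\sup_{[jT,(j+1)T]}W_p(\mu_t,\bn)\le C|\mathsf m_j|.
\]
By \eqref{eq:mom}, $\mathsf m_{j+1}=e^{T\Lambda}\mathsf m_j+o(|\mathsf m_j|)$. So $|\mathsf m_{j+1}|\le e^{-\alpha T}|\mathsf m_j|$ as soon as $|\mathsf m_j|$ is below a fixed threshold. If $\mu_0$ is close enough to $\bn$, the construction continues for all $j$ and gives the rate $\alpha$.
\end{proof}

In two basic situations the geometric condition is also necessary, so that Theorem \ref{thm:main} becomes a full characterization of local exact controllability.

\begin{proposition}\label{prop:nec}
Assume Hypotheses \ref{h1} and \ref{h2}.
\begin{enumerate}
\item Suppose that $X_1,\dots,X_m$ vanish outside $\omega$. The system is locally exactly controllable in time $T$ in $W_p$ if and only if \eqref{G} holds and $\Sigma=\emptyset$.
\item Suppose that $M$ and $X_0,\dots,X_m$ are real analytic. The system is locally exactly controllable in $W_1$ in every time $T>0$ if and only if $\omega=M$ and $\Sigma=\emptyset$.
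\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main}, we only have to derive the geometric conditions from controllability. Fix $x_0\in M$. Let $\mu^r$ be obtained from $\bn$ by moving the mass of the ball $B(x_0,r)$ to $x_0$. It has an atom of mass at least $cr^n$, and $W_p(\mu^r,\bn)\le Cr^{1+n/p}$.

Let $\mathcal R$ be the set reachable from $x_0$ at time $T$ for $\dot x=X_0+\sum u_iX_i$, $|u|_\infty\le a_1$. Take a trajectory from $\mu^r$ to $\bn$ satisfying \eqref{eq:exc}. By superposition and Gronwall's lemma, the agents starting at $x_0$ end within distance $Cr^{1+n/p}$ of $\mathcal R$. Thus
\begin{equation}\label{eq:vol}
\bn\big(\{\dist(\cdot,\mathcal R)\le Cr^{1+n/p}\}\big)\ge cr^n\qquad\text{for small }r.
\end{equation}

In case (1), suppose that the orbit of $x_0$ avoids $\omega$ on $[0,T]$. It then solves the controlled equation for every $u$. So $\mathcal R$ is a point, contradicting \eqref{eq:vol}.

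In case (2), suppose that $x_0\notin\omega$. The Lie algebra generated on $\R\times M$ by $\partial_t+X_0,X_1,\dots,X_m$ has rank at most $n$ at $(0,x_0)$. By Nagano's theorem \cite{Nag}, these analytic fields are tangent to a local submanifold through $(0,x_0)$ whose dimension is that rank. The function $t$ has no critical point on it. For small $T$, the set $\mathcal R$ therefore lies in a compact part of a submanifold of $M$ of dimension at most $n-1$. With $p=1$ the left side of \eqref{eq:vol} is $O(r^{n+1})$, a contradiction.
\end{proof}

\subsection{Lyapunov functions}
We call $\V:\prob(M)\to[0,\infty)$ a \emph{metric Lyapunov function with rate $\alpha$} if it is $W_2$-Lipschitz, satisfies $W_2(\cdot,\bn)\le\V\le CW_2(\cdot,\bn)$, and from every $\mu_0$ some admissible trajectory satisfies $\V(\mu_t)\le e^{-\alpha t}\V(\mu_0)$ for all $t\ge0$. The last property is the viability form of the Lyapunov condition in \cite{CQ}.

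\begin{corollary}\label{cor:lyap}
Assume Hypotheses \ref{h1}, \ref{h2} and \eqref{G}, and let $\alpha>0$. If $\alpha<\alpha_*$, a metric Lyapunov function with rate $\alpha$ exists if and only if $\bn$ is asymptotically reachable. If $\alpha>\alpha_*$, none exists.
\end{corollary}

\begin{proof}
Such a function gives reachability with rate $\alpha$ from every measure. By Theorem \ref{thm:main}, only its construction remains. Write $W=W_2(\cdot,\bn)$, take $\alpha<\alpha'<\alpha_*$, and let $\delta$ correspond to the rate $\alpha'$. By asymptotic reachability, Lemma \ref{lem:fil}(1) and compactness, every measure can be brought into $\{W<\delta\}$ within a uniformly bounded time. So there is $C\ge1$ such that from every $\mu_0$ some trajectory satisfies $W(\mu_t)\le Ce^{-\alpha't}W(\mu_0)$. Choose $S$ with $Ce^{-(\alpha'-\alpha)S}\le\frac12$, and set
\[
\V(\mu_0)=\min_{s\in[0,S],\ \mu}\ \max\Big\{\max_{t\le s}e^{\alpha t}W(\mu_t),\ 2Ce^{\alpha s}W(\mu_s)\Big\},
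\]
where $\mu$ ranges over the admissible trajectories from $\mu_0$. The minimum exists by compactness. Clearly $\V\ge W$, and the choice $s=S$ gives $\V\le CW$. Lemma \ref{lem:fil}(1) shows that $\V$ is Lipschitz.

Let $(s,\mu)$ be a minimizer. Shifting it in time gives $\V(\mu_t)\le e^{-\alpha t}\V(\mu_0)$ for $t\le s$. Moreover $\V(\mu_s)\le CW(\mu_s)\le\frac12e^{-\alpha s}\V(\mu_0)$. Restart from $\mu_s$ and iterate. If the durations have a finite sum, the factors $\frac12$ show that the curve arrives at $\bn$ at that time, and we continue it as a constant.
\end{proof}

\subsection{Lipschitz interactions}
We now drop Hypothesis \ref{h2}. The interaction need not be differentiable, and it may change the control directions.

\begin{theorem}\label{thm:lip}
Assume Hypothesis \ref{h1}. Suppose that
\[
\F(x,\bn)\supset\Big\{X_0(x)+\sum_iu_iX_i(x):|u|_\infty\le a_0\Big\}
\]
for some $a_0>0$ and smooth fields with $\dv X_0=0$ and $\omega=M$. Suppose also that every $\phi\in H^1(M)$ with $X_1\phi=\dots=X_m\phi=0$ is constant. Then $\bn$ is locally reachable in $W_2$ with every rate $\alpha>0$.
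\end{theorem}

The conditions on $\omega$ and on $\phi$ both hold if $X_1,\dots,X_m$ are bracket generating.

\begin{proof}
Fix $\tau\in(0,1]$ and let $w=W_2(\mu_0,\bn)$ be small. In the first two steps we use the frozen map $\F(\cdot,\bn)$.

\emph{Step 1: smoothing.} Apply Lemma \ref{lem:univ} on $[0,\tau]$. By compactness of $Z$ there are controls $u^1,\dots,u^N$ with the following property. If $\Phi^\sigma_t$ is the flow with control $c+\sum\sigma_ju^j$, then $\sigma\mapsto\Phi^\sigma_\tau(z)$ is a submersion on a fixed ball around $0\in\R^N$, for every $z$. Let each agent draw $\theta$ uniformly, and $\sigma$ from a smooth density compactly supported in this ball, independently of its position. The law of $x(\tau)$ given $x(0)=x$ is the image of a smooth density under a submersion depending smoothly on $x$. It therefore has the form $P(x,y)\dd\bn(y)$ with $P$ smooth.

The flows $\Phi_t^\sigma$ preserve $\nu$, so this process leaves $\bn$ stationary. Their Lipschitz constants are bounded independently of $\tau$ and $\sigma$, since the $Y_i$, $i\ge1$, are constant fields on the torus. Hence $W_2(\mu_t,\bn)\le C_0w$ on $[0,\tau]$, with $C_0$ independent of $\tau$. Moreover
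\[
\mu_\tau=(1+g)\bn,\qquad g=\int P(x,\cdot)\dd(\mu_0-\bn)(x),\qquad\|g\|_{C^1}\le C_\tau w.
\]

\emph{Step 2: cancelling the smooth error.} For functions with zero mean, set
\[
\|g\|_{-1}=\sup\Big\{\int g\phi\dd\bn:\|\nabla\phi\|_{L^2(\bn)}\le1\Big\}.
\]
If $|g|,|g'|\le\frac12$, the Benamou--Brenier inequality along the linear interpolation gives
\begin{equation}\label{eq:BB}
W_2\big((1+g)\bn,(1+g')\bn\big)\le\sqrt2\,\|g-g'\|_{-1}.
\end{equation}
By the last hypothesis and duality, the functions $\dv X$, where $X=\sum_{i\ge1}u_iX_i$ with smooth coefficients, are dense for $\|\cdot\|_{-1}$. A bounded set of $C^1$ is totally bounded for this norm. So we can choose $X$, from a finite family depending only on $\tau$, such that $\|g-w\dv X\|_{-1}\le\tau w$.

Apply the velocity $X_0+(w/s)X$ during a time $s\le\tau$. It is admissible if $w/s$ is small. Write the density as $1+g_t$, $t\in[0,s]$. Integration along characteristics gives $\|g_t\|_\infty\le C_\tau w$, with a constant independent of $s$. Integrating
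\[
\partial_tg_t=-(w/s)\dv X-\dv\big(g_t(X_0+(w/s)X)\big)
\]
in time, we find
\[
\|g_t-(1-t/s)g\|_{-1}\le\tau w+C_\tau w(s+w).
\]
Choose first $s$ and then the bound on $w$ so that the right side is at most $2\tau w$. By \eqref{eq:BB} and the convexity of $W_2^2(\cdot,\bn)$, the distance to $\bn$ stays below $(C_0+3)w$ and ends below $3\tau w$.

\emph{Step 3: the interaction.} Lemma \ref{lem:fil}(2) gives a trajectory of $\F$ within distance $C_1\tau w$ of the one just built, with $C_1$ independent of $\tau$. For small $\tau$ it halves the distance to $\bn$ in a time between $\tau$ and $2\tau$, and stays within $(C_0+3+C_1)w$ of $\bn$. Iteration gives the rate $(\log2)/(2\tau)$, which is arbitrarily large.
\end{proof}

\begin{remark}\label{rem:sharp}
An assumption on first integrals is needed. Suppose that \eqref{G} holds and that a nonzero smooth real $\phi$ with zero mean is annihilated by $X_1,\dots,X_m$. Take $f(x,\mu)=X_0(x)+\int k(x,y)\dd\mu(y)$ with
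\[
k(x,y)=-\frac{X_0\phi(y)}{\|\nabla\phi\|^2_{L^2(\bn)}}\,\nabla\phi(x).
\]
Then $\A\phi=0$, so $0\in\Sigma$. By Theorem \ref{thm:main}, no positive rate is attainable.
\end{remark}

\section{Applications}\label{sec:appl}

In this section $\F(x,\mu)=\{f(x,\mu)+\sum u_iX_i(x):|u|_\infty\le a_0\}$.

\subsection{Controls localized in a region}
Let $\omega\subset M$ be nonempty and open. Take fields $X_1,\dots,X_m$ that span the tangent space on $\omega$ and vanish to infinite order outside it. Assume Hypothesis \ref{h2}, with $M$ and $k$ real analytic. We claim that \emph{the system is locally exactly controllable in time $T$ if and only if every orbit of $X_0$ meets $\omega$ within time $T$}.

By Proposition \ref{prop:nec}(1), it suffices to show that \eqref{G} implies $\Sigma=\emptyset$. Let $\phi$ solve \eqref{eq:test} and have zero mean. Then $d\phi=0$ on $\omega$, so $K^*\phi=\lambda\phi$ is constant on a small ball. The function $K^*\phi$ is analytic with zero mean, so it vanishes identically. Thus $\phi\circ e^{tX_0}=e^{\lambda t}\phi$. By \eqref{G} we get $d\phi=0$ everywhere, and $\phi=0$.

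For example, take the circle $\R/\mathbb Z$ with the uniform target and
\[
f(x,\mu)=1+\kappa\int\sin2\pi(y-x)\dd\mu(y).
\]
Let $\omega$ be an arc of length $\ell<1$. Local exact controllability holds precisely when $T>1-\ell$, for every coupling $\kappa\in\R$ and every $a_0>0$. If $\omega$ is not dense, Remark \ref{rem:sharp} shows that analyticity of $k$ cannot be replaced by smoothness in the claim.

\subsection{Self-propelled agents}
Consider agents with position $x\in\TT^2$ and heading $\beta\in\TT$, who control only their turning rate. With $\mathbf e(\beta)=(\cos\beta,\sin\beta)$, let
\begin{align*}
\dot x&=\mathbf e(\beta)+\int\big[\kappa(x-x')\,\mathbf e(\beta')-\nabla Q(x-x')\big]\dd\mu_t(x',\beta'),\\
\dot\beta&=\int H(x-x',\beta-\beta')\dd\mu_t(x',\beta')+u,\qquad|u|\le a_0.
\end{align*}
The smooth kernels $\kappa$, $Q$ and $H$ describe entrainment, attraction or repulsion, and alignment. We take $\kappa$ and $Q$ even, and the uniform target. Convolutions and Fourier coefficients refer to the uniform probability on $\TT^2$.

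The field $X_1=\partial_\beta$ and the brackets $[X_1,X_0]$ and $[X_1,[X_1,X_0]]$ span the tangent space, so $\omega=M$. A solution of \eqref{eq:test} depends only on $x$ and satisfies
\[
\mathbf e(\beta)\cdot\nabla(\phi+\kappa*\phi)+\Delta(Q*\phi)=\lambda\phi\qquad\text{for all }\beta.
\]
For $\phi$ with zero mean this means $\phi+\kappa*\phi=0$ and $\Delta(Q*\phi)=\lambda\phi$. Therefore
\[
\Sigma=\big\{-|\ell|^2\hat Q(\ell):\ \ell\in\mathbb Z^2\setminus\{0\},\ \hat\kappa(\ell)=-1\big\}.
\]
If no such $\ell$ exists, the crowd is locally exactly controllable in any time and with any $a_0>0$. Otherwise $\alpha_*$ is the minimum of $|\ell|^2\hat Q(\ell)$ over these modes. By contrast, an isolated agent is not controllable in short time around a straight path, since it cannot get ahead of it.

\subsection{Nonholonomic agents}
Let $X_1,\dots,X_m$ be bracket generating, and let $f$ be any smooth pairwise interaction. We claim that \emph{for every $T>0$, if $a_0$ is large enough, any two measures in $\prob(M)$ can be joined exactly in time $T$}.

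Fix any $\bn$ with smooth positive density. The sub-Laplacian $\phi\mapsto\dv\sum_i(X_i\phi)X_i$ maps onto the smooth functions with zero mean \cite{KL}. So there is a smooth $\phi$ such that $\tilde f=f+\sum(X_i\phi)X_i$ satisfies $\dv\tilde f(\cdot,\bn)=0$. The system with drift $\tilde f$ and control bound $1$ has $\omega=M$ and $\Sigma=\emptyset$, and for large $a_0$ it is contained in $\F$. Theorem \ref{thm:main} gives a ball around $\bn$, independent of $a_0$, from which $\bn$ is reached in time $T/4$.

By the Chow--Rashevskii theorem and compactness, any two points are joined in a fixed time $D$ by a solution of $\dot x=\sum u_iX_i$ with $|u|_\infty\le1$. The control can be chosen measurably in the endpoints. Draw the endpoints from $\mu^0\otimes\bn$ and use the controls $a_0u(a_0t)$ in the interacting system. By Gronwall's lemma in the rescaled time, the drift changes the endpoints by $O(1/a_0)$. For large $a_0$, every $\mu^0$ thus enters the ball by time $T/4$, and can be held at $\bn$ at time $T/2$. The same argument for $-\F$ gives the second half of the trajectory.

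For such $a_0$, Corollary \ref{cor:lyap} also provides metric Lyapunov functions of every rate.

\appendix

\section{A priori estimates}\label{appA}

\begin{proof}[Proof of Lemma \ref{lem:short}]
Let $c>0$ be a lower bound for the $\bn$-mass of open balls of radius $\eps/4$ centered in $M$. Split an optimal plan from $\mu$ to $\bn$ as $\pi^g+\pi^b$, where $\pi^g$ is its restriction to $\{|x-y|\le\eps/2\}$. The mass $s$ of $\pi^b$ is at most $(2W_p(\mu,\bn)/\eps)^p$. Choose $\delta$ so that $\kappa:=2s/c\le1$. Let $\mu',\nu'$ be the marginals of $\pi^b+\kappa\pi^g$, and let $\nu^g$ be the second marginal of $\pi^g$.

For a nonempty closed $A\subset M$, let $A^r$ be its closed $r$-neighborhood in $M$. If $A^\eps\ne M$, connectedness gives a point at distance $3\eps/4$ from $A$. Hence $\nu^g(A^\eps\setminus A^{\eps/2})\ge c-s\ge c/2$, and
\[
\mu'(A)\le s+\kappa\nu^g(A^{\eps/2})\le\kappa\nu^g(A^\eps)\le\nu'(A^\eps).
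\]
The inequality $\mu'(A)\le\nu'(A^\eps)$ is trivial if $A^\eps=M$. By Strassen's theorem \cite{Str}, it implies that $\mu'$ and $\nu'$ have a coupling $\pi'$ supported in $\{|x-y|\le\eps\}$. The plan $\pi=(1-\kappa)\pi^g+\pi'$ is supported in the same set. Its cost is at most
\[
W_p^p(\mu,\bn)+(s+\kappa)\eps^p\le\big(1+2^p(1+2/c)\big)W_p^p(\mu,\bn).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fil}]
For $v\in\R^d$ and a nonempty compact convex $A\subset\R^d$, let $\mathsf s(v,A)$ be the Steiner point of $A\cap\overline B(v,2\dist(v,A))$. This point belongs to $A$, equals $v$ if $v\in A$, and is jointly Lipschitz in $(v,A)$ \cite[Section 9.4]{AF}.

Represent $\tilde\mu$ by a random curve $\tilde x$, and couple $x(0)\sim\mu_0$ optimally with $\tilde x(0)$. By Picard iteration, solve
\[
\dot x(t)=\mathsf s\big(\dot{\tilde x}(t),\F(x(t),\mu_t)\big),\qquad\mu_t=\mathrm{law}(x(t)).
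\]
The right side is tangent to $M$, so $\mu$ is admissible. Moreover
\[
|\dot x-\dot{\tilde x}|\le C\big(|x-\tilde x|+W_2(\mu_t,\tilde\mu_t)+\eps_t\big),
\]
where $\eps_t=0$ in case (1) and $\eps_t=W_2(\tilde\mu_t,\bn)$ in case (2). Since $W_2(\mu_t,\tilde\mu_t)\le\|x(t)-\tilde x(t)\|_{L^2}$, both estimates follow from Gronwall's lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:univ}}\label{appB}

Call a control \emph{nonsingular at $z$} if the corresponding vectors $B_i(t,z)$ span $T_zZ$. Controls that are nonsingular at all points at once go back to \cite{Son,Cor}. We give a direct proof of the version we need.

\emph{Step 1: brackets on $Z$.} Let $\mathfrak M$ be the $C^\infty(Z)$-module generated by the fields
\begin{equation}\label{eq:br}
[V_{j_1},[\dots,[V_{j_l},Y_i]\dots]],\qquad l\ge0,\quad 1\le i\le m,\quad 0\le j_1,\dots,j_l\le m,
\end{equation}
where $V_0=Y_0$ and $V_j=Y_0+Y_j$ for $j\ge1$. It is stable under brackets with $Y_0,\dots,Y_m$. By the Jacobi and Leibniz identities it is also stable under brackets with its own elements. Modulo multiples of $Y_i$,
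\[
[Y_i,Y_0]\equiv-a\sin\theta_i\,X_i,\qquad[Y_i,[Y_i,Y_0]]\equiv-a\cos\theta_i\,X_i.
\]
Hence $X_i\in\mathfrak M$ for $i\ge1$, and so $Y_0-X_0\in\mathfrak M$. It follows that $\mathfrak M$ is stable under $[X_0,\cdot\,]$ and contains $\mathfrak L$. The fields \eqref{eq:br} therefore span $T_zZ$ on $\omega\times\TT^m$.

\emph{Step 2: one control for a compact set.} Let $E\subset\omega\times\TT^m$ be compact and let $\tau>0$. We construct a piecewise constant control of duration less than $\tau$ that is nonsingular at every point of $E$.

Choose a compact neighborhood $E'\subset\omega\times\TT^m$ of $E$, and $r\ge1$ such that the brackets \eqref{eq:br} with $l\le r$ span on $E'$. Repeat the list $V_0,\dots,V_m$ exactly $r$ times, obtaining $N=r(m+1)$ fields. For $s\in\R^N$, let $\Psi_s$ be the map obtained by following these fields successively for the times $s_1,\dots,s_N$. For a unit covector $\xi$ at $z$, set
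\[
h_i(\xi,s)=\xi\big(d\Psi_s(z)^{-1}Y_i(\Psi_sz)\big).
\]
The value of $\xi$ on any bracket \eqref{eq:br} with $l\le r$ is a mixed $s$-derivative of $h_i$ at $s=0$. By compactness there is $\sigma>0$ such that, for $z\in E'$ and $|s|_\infty<\sigma$, some $s$-derivative of order at most $r$ of some $h_i$ is nonzero at $(\xi,s)$. If all the $h_i$ vanish at such a point, consider a nonzero derivative of least order. This shows that $g=0$ and $d_sg\ne0$ there, for some $g$ in the finite family $\mathcal G=\{\partial_s^\beta h_i:|\beta|<r\}$.

Let $D$ be the dimension of the unit cotangent bundle of $Z$. Concatenate $D+1$ such blocks, with times $s^1,\dots,s^{D+1}\in(0,\sigma)^N$. Decrease $\sigma$ so that the total duration is less than $\tau$ and trajectories from $E$ stay in $E'$. Let $\xi^l$ be the covector $\xi=\xi^0$ transported through the first $l$ blocks and normalized.

If the resulting control is singular at some $z\in E$, there is a unit covector $\xi$ at $z$ with $h_i(\xi^{l-1},s^l)=0$ for all $i$ and $l$. Hence, for some $g_1,\dots,g_{D+1}\in\mathcal G$,
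\[
g_l(\xi^{l-1},s^l)=0,\qquad d_{s^l}g_l(\xi^{l-1},s^l)\ne0,\qquad l=1,\dots,D+1.
\]
The covector $\xi^{l-1}$ depends only on $\xi,s^1,\dots,s^{l-1}$. So these $D+1$ equations have independent differentials, and they define a submanifold of dimension $N(D+1)-1$ in the variables $(\xi,s^1,\dots,s^{D+1})$. Its projection to the space $\R^{N(D+1)}$ of times is negligible. There are finitely many choices of the $g_l$, so almost every choice of times gives a control that is nonsingular on $E$.

\emph{Step 3: conclusion.} By \eqref{G}, openness of $\omega$ and compactness of $M$, there are times $0<t_1<\dots<t_J<t_{J+1}=T$ and a compact set $\omega_0\subset\omega$ such that every $x$ satisfies $e^{t_jX_0}x\in\omega_0$ for some $j\le J$. Let $\omega_1\subset\omega$ be a compact neighborhood of $\omega_0$. By Gronwall's lemma, the $M$-component of a lifted trajectory stays within $O(a)$ of the orbit of $X_0$, whatever the control $c$. For small $a$, every lifted trajectory therefore lies in $E=\omega_1\times\TT^m$ at one of the times $t_1,\dots,t_J$.

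Fix such an $a$, and take the control of Step 2 for this $E$ and $\tau=\min_j(t_{j+1}-t_j)$. Let $c$ run this control from each of the times $t_1,\dots,t_J$, and let it vanish otherwise. Every trajectory then contains a nonsingular piece, which proves the lemma.\qed

\end{document}
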